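# Near-optimal control of worst-case long-time averages using sum of squares and quantized feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of the long-time average cost, in the worst case over the initial state, for polynomial input-affine systems with a quadratic control penalty of weight $1/\epsilon$. Huang, Jin, Lasagna, Chernyshenko and Tutty showed that convex sum-of-squares problems give a feedback that lowers a bound on this cost by an amount of order $\epsilon$, provided that $\epsilon$ is small and a first-order coefficient is negative. We remove both provisos and bring the bound arbitrarily close to the true optimum. The state is confined to a compact region given by one polynomial inequality, and at each boundary point some control must point strictly inward. No controllability, hyperbolicity or ergodicity is assumed. The design uses bisection over semidefinite programs with an accuracy parameter $\nu$. Every feasible point gives a rational feedback which, after sampling and suitable rounding, satisfies the certified bound from every initial state. As the degree grows, the bounds come within $O(\nu)$ of the best worst-case cost over all controls that keep the state in the region. The degree needed is not estimated. An example shows that the gain over the small-feedback design can be of order one as $\epsilon\to0$, and that no Lipschitz static feedback can give the same guarantee.

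## 1 Introduction

When a system cannot be stabilized at an acceptable price, a natural aim is to reduce the long-time average of a cost. Chernyshenko et al. [2] proposed to bound such averages with a tunable function found by sum-of-squares (SOS) optimization, and to choose the feedback that minimizes the bound. For a fixed system on a compact trapping region the bounds are now known to be arbitrarily sharp [3], and SOS programs converge to the sharp value [4]. The design problem is harder, because it is not jointly convex in the feedback and the tunable function.

Huang et al. [1], following [5], obtained convex problems by expanding in a small parameter $\epsilon$, the inverse price of control. Their theorem states that if the first-order coefficient $C_1$ is negative, then a feedback $\epsilon u_1$ gives the bound $C_0+\epsilon\kappa C_1$ for any $\kappa\in(0,1)$ and sufficiently small $\epsilon$. Here $C_0$ is the bound without control. The theorem does not cover a prescribed $\epsilon$, and it does not compare the bound with the best achievable cost. A numerical study of the non-convex problem for a wake flow is given in [6].

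Other convex approaches give other kinds of conclusion. Linear programs over occupation measures describe the optimal long-run average in the ergodic case [7], and in general when there is no duality gap [8]. Rantzer's density functions make almost-everywhere stabilization a convex problem [9, 10]. Korda, Henrion and Jones [11] used polynomial densities to design rational controllers that are, under technical assumptions, asymptotically optimal for a discounted cost averaged over initial states. The bound in [1], by contrast, is undiscounted and holds for every initial state. We know of no earlier SOS design that gives bounds of this kind and is proved to approach the optimum.

This paper gives such a design for every $\epsilon>0$, on a compact region satisfying an inward-pointing condition. We add to the bounding inequality a small multiple of the divergence of the closed-loop field. A logarithmic change of variables then makes the inequality convex. The new inequality controls only an integral over initial states, and individual trajectories of the smooth feedback can violate the bound. The main step is to show that sampling the feedback and rounding it to suitably shifted lattices removes all such trajectories. A second step shows that the convex problem loses arbitrarily little relative to the optimum. The resulting controller is discontinuous, unlike that of [1], and Section 5 shows that a Lipschitz static feedback would not suffice.

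Several ingredients are borrowed. The density variables and the volume argument come from [9, 10, 11], and logarithmic transformations are standard in stochastic control (see [12] for an SOS version). Sampled discontinuous feedback was used to overcome topological obstructions in [13], and random lattice shifts are the classical dither [14]. We treat the boundary by Soner's inward displacement [15], and we count controls as in the theory of invariance entropy [16].

Section 2 recalls the SOS tools and the result of [1]. Section 3 presents the design and the main theorem. Section 4 covers systems that involve the rate of change of the control, Section 5 contains the example, and Section 6 concludes. The main theorem is proved in the appendices.

## 2 Background

Throughout, $g$ is a polynomial and $\mathcal D=\{x\in\mathbb R^n: g(x)\ge0\}$ is compact and non-empty. We write $\mathcal B(x,r)$ for the closed Euclidean ball and $|\mathcal D|$ for the volume of $\mathcal D$.

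### 2.1 SOS of polynomial matrices

A polynomial matrix is SOS if it equals $N^TN$ for some polynomial matrix $N$. Let $\mathcal Q_d$ be the set of symmetric matrices, of any size, of the form $\Sigma_0+g\Sigma_1$, with $\Sigma_0,\Sigma_1$ SOS of degree at most $2d$. Scalars are included. Members of $\mathcal Q_d$ are positive semidefinite on $\mathcal D$, and membership is a semidefinite programming (SDP) constraint.

**Lemma 1.** *A symmetric polynomial matrix that is positive definite at every point of $\mathcal D$ belongs to $\mathcal Q_d$ for some $d$.*

This is the matrix Positivstellensatz of Scherer and Hol [17]. Its Archimedean hypothesis holds by Schmüdgen's theorem [18], because $\mathcal D$ is compact and defined by a single inequality.

### 2.2 The small-feedback bound

Consider the system and cost

$$\dot x=v(x,u):=f(x)+G(x)u,\qquad \Phi(x,u)=\Phi_0(x)+\frac{u^T\Psi(x)u}{\epsilon}. \tag{1}$$

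Here $u\in\mathbb R^m$, all data are polynomial, and $\Psi$ is symmetric and positive definite on $\mathcal D$. The long-time average is

$$\bar\Phi=\limsup_{T\to\infty}\frac1T\int_0^T\Phi(x(t),u(t))\,dt .$$

If a feedback $k$ keeps the state in $\mathcal D$ and a smooth function $V$ satisfies

$$v(x,k(x))\cdot\nabla V+\Phi(x,k(x))\le C\quad\text{on }\mathcal D, \tag{2}$$

then $\bar\Phi\le C$ for every initial state. Expanding (2) in $\epsilon$ produces

$$F_0=f\cdot\nabla V_0+\Phi_0-C_0,\qquad F_1=f\cdot\nabla V_1+Gu_1\cdot\nabla V_0+u_1^T\Psi u_1-C_1 .$$

In [1], problem $O_0$ minimizes $C_0$ over $V_0$ subject to $-F_0$ being SOS. Problem $O_1$ then minimizes $C_1$ over polynomials $V_1,u_1,S_0$ subject to $-F_1+S_0F_0$ being SOS.

Suppose that $C_1<0$ and that the closed-loop trajectories stay in a fixed bounded region. By [1, Theorem 1], for each $\kappa\in(0,1)$ and all sufficiently small $\epsilon$, the feedback $\epsilon u_1$ gives

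$$\bar\Phi\le C_0+\epsilon\kappa C_1. \tag{3}$$

## 3 Control of long-time averages at an arbitrary price of control

### 3.1 Problem formulation

Let $U=\{u\in\mathbb R^m:|u|\le R\}$ with $0<R\le\infty$. The unconstrained setting of [1] is $R=\infty$. We make the following assumption.

**(A)** *For each $x$ with $g(x)=0$ there is $u\in U$ such that $\nabla g(x)\cdot v(x,u)>0$.*

The energy inequality suggested in [1, Remark 1] for verifying boundedness implies (A), with $u=0$, on any ball strictly containing and concentric with the absorbing one. Assumption (A) also allows systems whose uncontrolled trajectories leave $\mathcal D$.

A locally square-integrable $U$-valued control is *admissible from* $x_0$ if the trajectory starting at $x_0$ remains in $\mathcal D$. The optimal worst-case cost is

$$C^*(\epsilon)=\sup_{x_0\in\mathcal D}\ \inf_{u(\cdot)\text{ admissible from }x_0}\bar\Phi . \tag{4}$$

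No controller producing admissible controls, whatever its structure, can guarantee less than $C^*$ from all initial states.

By (A) and a partition of unity, some smooth $U$-valued feedback keeps $\mathcal D$ invariant. Hence there is $K_1$, independent of $\epsilon$, with

$$\min_{\mathcal D}\Phi_0\le C^*(\epsilon)\le\max_{\mathcal D}\Phi_0+K_1/\epsilon. \tag{5}$$

### 3.2 Design of the controller

Since the Jacobian $D_xv$ is affine in $u$, we can fix $\ell>0$ such that

$$\|D_xv(x,u)\|<\Lambda(x,u):=\ell\,(1+u^T\Psi(x)u)\qquad\text{on }\mathcal D\times U. \tag{6}$$

For $\nu\in(0,1]$ put

$$\Phi_\nu=\Phi+\nu n\Lambda=\Phi_0+\nu n\ell+\gamma\,u^T\Psi u,\qquad \gamma=\frac1\epsilon+\nu n\ell .$$

Fix any polynomial $V_*$. It serves as an initial guess for the tunable function and may be zero.

The decision variables are a scalar polynomial $\rho$ and an $\mathbb R^m$-valued polynomial $p$, both of degree at most $d$, and a real number $\zeta$. Define

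$$b=\rho f+Gp,\qquad W=\nu\nabla\!\cdot b-b\cdot\nabla V_*+(C-\Phi_0-\nu n\ell)\rho .$$

The design problem is to find $(\rho,p,\zeta)$ satisfying

$$
O_{\nu,d}(C):\quad
\begin{cases}
\rho-1\in\mathcal Q_d,\qquad b\cdot\nabla g-1+\zeta g\in\mathcal Q_d,\\[1ex]
\begin{pmatrix}W-1&p^T\Psi\\ \Psi p&\rho\Psi/\gamma\end{pmatrix}\in\mathcal Q_d,\qquad
\begin{pmatrix}R\rho-1&p^T\\ p&R\rho I\end{pmatrix}\in\mathcal Q_d .
\end{cases}
$$

The last constraint is omitted if $R=\infty$. For fixed $C$ this is an SDP. Feasibility is preserved when $C$ increases, so the infimum $C_{\nu,d}$ of the feasible $C$ can be found by bisection. We set $C_{\nu,d}=+\infty$ if no $C$ is feasible. The sequence $C_{\nu,d}$ is non-increasing in $d$.

By Schur complements, a feasible point satisfies

$$\rho>0,\quad |p|<R\rho,\quad W>\gamma\frac{p^T\Psi p}{\rho}\quad\text{on }\mathcal D,\qquad b\cdot\nabla g>0\quad\text{on }\{g=0\}. \tag{7}$$

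**Lemma 2.** *If smooth functions $\rho,p$ on $\mathbb R^n$ satisfy (7), then $O_{\nu,d}(C)$ is feasible for large $d$. If they are polynomials, a positive multiple of $(\rho,p)$ is feasible.*

*Proof.* Conditions (7) persist under $C^1$-small perturbations, so we may assume that $\rho,p$ are polynomials. After multiplication by a large constant, $\rho-1$ and the two matrices are positive definite on $\mathcal D$, and $b\cdot\nabla g>1$ on $\{g=0\}$. By compactness, $b\cdot\nabla g-1+\zeta g>0$ on $\mathcal D$ for large $\zeta$. Now apply Lemma 1. ∎

To relate (7) to (2), set

$$k=p/\rho,\qquad V=V_*-\nu\log\rho,\qquad v_k(x)=v(x,k(x)).$$

Then $b=\rho v_k$, and the third inequality of (7), divided by $\rho$, reads

$$v_k\cdot\nabla V+\Phi_\nu(x,k(x))-\nu\nabla\!\cdot v_k<C\quad\text{on }\mathcal D. \tag{8}$$

The divergence term is what makes the problem convex. It need not be small, since the derivatives of $k$ may be of order $1/\nu$ or larger. For this reason $k$ is not applied directly.

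Choose a sampling time $\tau$, a quantization step $\sigma$, and offsets $\theta=(\theta_0,\dots,\theta_{M-1})\in[0,1)^{mM}$, repeated with period $M$. The controller is

$$u(t)=k_j(x(j\tau))\quad\text{for } j\tau\le t<(j+1)\tau,\qquad
k_j(x)=\sigma\Big(\Big\lfloor \frac{k(x)}\sigma-\theta_j+\frac12\Big\rfloor+\theta_j\Big), \tag{9}$$

with the operations taken componentwise. Thus $k_j(x)$ is a point of the lattice $\sigma(\mathbb Z^m+\theta_j)$ nearest to $k(x)$.

**Theorem 1.** *Assume (A), and let $\epsilon>0$ and $0<\nu\le1$.*

*(i) Let $(\rho,p,\zeta)$ be feasible for $O_{\nu,d}(C)$. For all sufficiently small $\tau,\sigma>0$ there are $A,\alpha>0$ with the following property. For every $M\ge1$ and all $\theta\in[0,1)^{mM}$ outside a set of measure at most $Ae^{-\alpha M}$, the control (9) is admissible from every $x_0\in\mathcal D$, and*

$$\frac1{M\tau}\int_0^{M\tau}\Phi\,dt\le C\qquad\text{for every }x_0\in\mathcal D. \tag{10}$$

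*In particular, $\bar\Phi\le C$ for every initial state.*

*(ii) For the same $\tau,\sigma$ there is a time-independent feedback $\hat k:\mathcal D\to U$, with finitely many values and $|\hat k-k|_\infty\le\sigma/2$, such that holding $\hat k(x(j\tau))$ on each sampling interval is admissible and gives $\bar\Phi\le C$ for every initial state.*

*(iii) There is a constant $K$, depending only on $f,G,\Phi_0,\Psi,g,R,\ell$, such that*

$$C^*(\epsilon)\le\lim_{d\to\infty}C_{\nu,d}\le C^*(\epsilon)+K(1+\epsilon)\nu. \tag{11}$$

*Proof.* Parts (i) and (ii) are proved in Appendix A, and part (iii) in Appendix B.

Thus $\inf_{\nu,d}C_{\nu,d}=C^*(\epsilon)$. This value is at most the global optimum of the non-convex problem (2) over $U$-valued feedbacks that keep $\mathcal D$ invariant. The small-feedback design corresponds to constant $\rho$.

**Corollary 1.** *Suppose that $f\cdot\nabla g>0$ on $\{g=0\}$. Take feasible points of $O_0$ and $O_1$, and put $V_*=V_0+\epsilon V_1$ and $\nu=\epsilon^2$. There is $K'$ such that, for every sufficiently small $\epsilon$ and then for large $d$, the problem $O_{\nu,d}(C_0+\epsilon C_1+K'\epsilon^2)$ has a solution with constant $\rho$ and $k=\epsilon u_1$.*

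*Proof.* For small $\epsilon$ we have $F_0+\epsilon F_1\le(1+\epsilon S_0)F_0\le0$ on $\mathcal D$. With $\rho=1$ and $p=\epsilon u_1$,

$$W-\gamma p^T\Psi p=K'\epsilon^2-F_0-\epsilon F_1+O(\epsilon^2),$$

where the last term does not depend on $K'$. This is positive for large $K'$. The other conditions in (7) hold for small $\epsilon$, so Lemma 2 applies. ∎

If $C_1<0$, this value already lies below (3) for each fixed $\kappa<1$ and small $\epsilon$.

**Remark 1.** Non-constant $\rho$ can gain much more. Suppose that $\mathcal D$ is invariant without control, and that every state can be steered admissibly onto an uncontrolled trajectory with the smallest average of $\Phi_0$. The steering does not contribute to $\bar\Phi$, so $C^*(\epsilon)$ is at most this smallest average for every $\epsilon$. The bound (3) tends instead to $C_0$, which is at least the largest uncontrolled average.

**Remark 2.** The offsets can be drawn once at random, off line, and the controller is deterministic thereafter. The exceptional set of offsets does not depend on the initial state. The proof also shows that (i) tolerates arbitrary errors of size at most $r_0/M$ in the measured state, with $r_0>0$ independent of $M$.

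## 4 More general case

The wake model of [1] has the form

$$\dot x=f(x)+G(x)u+H(x)\dot u, \tag{12}$$

with polynomial $H$. We regard $(x,u)$ as the state and $\dot u\in\mathbb R^m$ as an unconstrained input, with cost $\Phi(x,u)+|\dot u|^2/\epsilon'$. The region is

$$\tilde{\mathcal D}=\{(x,u):g(x)-\mu|u|^2\ge0\},\qquad\mu>0.$$

Let $\tilde C^*$ be the value (4) for this system and region, with the original cost $\Phi$ alone.

**Corollary 2.** *Suppose that $f\cdot\nabla g>0$ on $\{g=0\}$ and that $\mu$ is sufficiently large. Then Theorem 1 applies to the extended system. It gives continuous, piecewise linear controls $u(t)$ and bounds on $\bar\Phi$ valid from every point of $\tilde{\mathcal D}$. The infimum of these bounds over $\epsilon',\nu,d$ is $\tilde C^*$.*

*Proof.* The region $\tilde{\mathcal D}$ is compact, and

$$\frac{d}{dt}\big(g-\mu|u|^2\big)=\nabla g\cdot(f+Gu)+(H^T\nabla g-2\mu u)\cdot\dot u .$$

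At a boundary point where the coefficient of $\dot u$ is non-zero, this can be made positive. At any other boundary point, $u=O(1/\mu)$ and $g(x)=\mu|u|^2=O(1/\mu)$, so the first term is positive for large $\mu$. Hence (A) holds.

By Theorem 1, the infimum over $\nu,d$ is the optimal value with the rate penalty, which is at least $\tilde C^*$. For $c>\tilde C^*$, apply Lemma 4 of Appendix B without the rate penalty. It shows that the penalized value is at most $c+B_c/\epsilon'$. Let $\epsilon'\to\infty$ and then $c\downarrow\tilde C^*$. ∎

## 5 Illustrative example

Let $r^2=x_1^2+x_2^2$ and $\Gamma=-(1-r^2)(2-r^2)$. Consider the bistable oscillator

$$\dot x_1=f_1+u,\quad \dot x_2=f_2,\qquad f_1=\Gamma x_1-x_2,\quad f_2=x_1+\Gamma x_2,$$

with $g=3-r^2$, $R=\infty$ and

$$\Phi=2-r^2-f_1+u^2/\epsilon,\qquad0<\epsilon<1 .$$

Assumption (A) holds with $u=0$. Without control, the origin is stable and has cost $2$, while the cycle $r^2=2$ is stable and has average cost $0$.

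### 5.1 The small-feedback controller

The choice $V_0=x_1$, $C_0=2$ gives $-F_0=r^2$, and evaluation at the origin shows that it solves $O_0$. Next, $u_1=-1/2$ and $V_1=S_0=0$ give $C_1=-1/4$. This solves $O_1$, since the constraint at the origin requires $C_1\ge u_1+u_1^2$. The bound (3) is therefore $2-\kappa\epsilon/4$.

### 5.2 Lipschitz static controllers

Any Lipschitz static feedback that keeps the disc $\mathcal D$ invariant has a closed-loop equilibrium in $\mathcal D$, by Brouwer's theorem. At that point $u=-f_1$ and $f_2=0$, so $u^2=|f|^2=(1+\Gamma^2)r^2\ge r^2$. The cost there satisfies

$$\Phi\ge2+u+\Big(\frac1\epsilon-1\Big)u^2\ge2-\frac{\epsilon}{4(1-\epsilon)} .$$

Hence neither higher-order expansions nor a global solution of (2) over such feedbacks can improve on $2-\epsilon/4$ by more than $O(\epsilon^2)$.

### 5.3 The quantized controller

From a state with $r^2<2$, apply a constant control larger than $\max_{\mathcal D}|f_1|$. Then $x_1$ increases at a rate bounded below, so $r^2=2$ is reached in finite time. At that moment switch the control off. From a state with $r^2\ge2$, apply no control. In both cases $\bar\Phi=0$, and so $C^*(\epsilon)\le0$.

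By Theorem 1, for every $\epsilon\in(0,1)$ and every $C>0$, some problem $O_{\nu,d}(C)$ is feasible. The controller (9), with suitable parameters, then gives $\bar\Phi\le C$ from every point of $\mathcal D$. The certified reduction of the cost is thus arbitrarily close to $2$ or larger, against at most $\epsilon/4$ in (3). By Section 5.2, the same conclusion is false for the smooth feedback $k$ itself when $\epsilon$ and $C$ are small.

## 6 Conclusion

For polynomial input-affine systems with quadratic control cost, on a compact region satisfying (A), the optimal worst-case long-time average is the infimum of bounds computed by bisection over SDPs. Each feasible bound is met from every initial state by a sampled and rounded rational feedback. The price of control is arbitrary, and the small-feedback design of [1] appears as the case of constant density.

The optimality concerns the worst initial state, and the controller need not be near-optimal from each state separately. We give no estimate of the degree or the sampling rate required for a given accuracy, and the practical size of the SDPs remains to be examined.

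## Appendix A: Proof of Theorem 1, parts (i) and (ii)

Extend $k$ and $V$ from a neighbourhood of $\mathcal D$ to smooth, compactly supported functions on $\mathbb R^n$. By compactness, the left side of (8) is at most $C-2\eta$ for some $\eta>0$. Put $\omega=\max_{\mathcal D}V-\min_{\mathcal D}V$ and $T=M\tau$.

By (A), $\nabla g\ne0$ on $\{g=0\}$. Hence $\mathcal D$ is a compact domain with smooth boundary, and there is $c_0>0$ such that

$$|\mathcal D\cap\mathcal B(x,s)|\ge c_0s^n\qquad(x\in\mathcal D,\ 0<s\le1). \tag{13}$$

**Step 1: one sampling interval.** Let $\phi_t(x,u)$ be the flow with constant control $u$. For $|\xi|_\infty\le\sigma$ define $P_\xi(x)=\phi_\tau(x,k(x)+\xi)$. On a fixed ball containing $\mathcal D$, uniformly in $\xi$,

$$P_\xi(x)=x+\tau v_k(x)+O(\tau\sigma+\tau^2)\quad\text{in the }C^1\text{ norm}. \tag{14}$$

For all sufficiently small $\tau,\sigma$, the following hold for $x\in\mathcal D$ and $u=k(x)+\xi$.

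First, $u\in U$, since $|k|<R$ on $\mathcal D$. The arc $\phi_t(x,u)$, $0\le t\le\tau$, stays in $\mathcal D$. Indeed, wherever $g$ vanishes on it, (7) gives $dg/dt=\nabla g\cdot v_k+O(\tau+\sigma)>0$.

Second, $P_\xi$ is injective with positive Jacobian, since $P_\xi-\mathrm{id}$ has Lipschitz constant $O(\tau)$ on the ball.

Third, (14) gives $\log\det DP_\xi=\tau\nabla\!\cdot v_k+O(\tau\sigma+\tau^2)$. Together with (8), this yields

$$\int_0^\tau\Phi_\nu(\phi_t(x,u),u)\,dt+V(P_\xi x)-V(x)\le(C-\eta)\tau+\nu\log\det DP_\xi(x). \tag{15}$$

Fix such $\tau,\sigma$. They do not depend on $M$.

**Step 2: a volume estimate.** A *word* $w=(w_0,\dots,w_{M-1})\in\mathbb R^{mM}$ stands for the control equal to $w_j$ on the $j$-th sampling interval. Let $I(y,w)$ be the integral of $\Phi_\nu$ over $[0,T]$ along the trajectory from $y$ with this control.

Put $\beta=\frac\sigma2(1+1/M)\le\sigma$. For $y\in\mathcal D$ and $\xi=(\xi_0,\dots,\xi_{M-1})\in[-\beta,\beta]^{mM}$, define the word $w(y,\xi)$ by

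$$y_0=y,\qquad w_j=k(y_j)+\xi_j,\qquad y_{j+1}=P_{\xi_j}(y_j).$$

The map $P=P_{\xi_{M-1}}\circ\dots\circ P_{\xi_0}$ sends $\mathcal D$ injectively into itself, so $\int_{\mathcal D}\det DP\le|\mathcal D|$. Summing (15) gives

$$I(y,w(y,\xi))\le\omega+(C-\eta)T+\nu\log\det DP(y).$$

Therefore, for each fixed $\xi$,

$$\int_{\mathcal D}e^{I(y,w(y,\xi))/\nu}\,dy\le|\mathcal D|\,e^{(\omega+(C-\eta)T)/\nu}. \tag{16}$$

**Step 3: averaging over the offsets.** Let $\mathcal W(y)=\{w(y,\xi):\xi\in[-\beta,\beta]^{mM}\}$, and define

$$Z(\theta)=\int_{\mathcal D}\ \sum_{w\in\mathcal W(y)\cap\sigma(\mathbb Z^{mM}+\theta)}e^{I(y,w)/\nu}\,dy .$$

Integrating a lattice sum over $\theta\in[0,1)^{mM}$ gives $\sigma^{-mM}$ times the integral over $w$. Since $y_j$ depends only on $y,\xi_0,\dots,\xi_{j-1}$, the map $\xi\mapsto w(y,\xi)$ is injective, and its Jacobian matrix is triangular with unit diagonal. Tonelli's theorem and (16) give

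$$
\begin{aligned}
\int Z(\theta)\,d\theta&=\sigma^{-mM}\int_{[-\beta,\beta]^{mM}}\int_{\mathcal D}e^{I(y,w(y,\xi))/\nu}\,dy\,d\xi\\
&\le e^m\,|\mathcal D|\,e^{(\omega+(C-\eta)T)/\nu},
\end{aligned} \tag{17}
$$

because $(2\beta/\sigma)^{mM}=(1+1/M)^{mM}\le e^m$.

**Step 4: $Z(\theta)$ bounds the cost from every initial state.** All controls used lie in the compact set $U_0=\{k(x)+\xi:x\in\mathcal D,\ |\xi|_\infty\le\sigma\}\subset U$. Since (6) is strict, there is $r_0\in(0,1]$ such that

$$\|D_xv(z,u)\|\le\Lambda(x,u)\qquad(x\in\mathcal D,\ |z-x|\le2r_0,\ u\in U_0). \tag{18}$$

Let $L_k$ and $L_\Phi$ be Lipschitz constants in $x$ of $k$ and of $\Phi_\nu(\cdot,u)$, $u\in U_0$, on a ball containing the unit neighbourhood of $\mathcal D$. Decrease $r_0$ so that $L_kr_0\le\sigma/4$, $L_\Phi r_0\tau\le\nu$, and $k=p/\rho$ within distance $r_0$ of $\mathcal D$.

Fix $\theta$ and any $x_0\in\mathcal D$. Let $x(t)$, $u(t)$ and $w\in\sigma(\mathbb Z^{mM}+\theta)$ be the trajectory, control and word produced by (9). We use only the estimate

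$$|w_j-k(x(j\tau))|_\infty\le\frac\sigma2+\frac\sigma{4M}, \tag{19}$$

which also allows the measurement errors of Remark 2. By Step 1 the control is admissible.

Put $E_0=\int_0^T\Lambda(x(t),u(t))\,dt$. Take $y\in\mathcal D$ with $|y-x_0|\le(r_0/M)e^{-E_0}$, and let $y(t)$ be its trajectory under the *same* word $w$. By (18) and Gronwall's inequality, $|y(t)-x(t)|\le r_0/M$ on $[0,T]$. Then (19) gives $|w_j-k(y(j\tau))|_\infty\le\beta$ for all $j$, which means that $w\in\mathcal W(y)$. Moreover,

$$I(y,w)\ge I(x_0,w)-L_\Phi r_0\tau\ge\int_0^T\Phi(x(t),u(t))\,dt+\nu nE_0-\nu .$$

By (13), these points $y$ fill a volume of at least $c_0(r_0/M)^ne^{-nE_0}$. In $Z(\theta)$ keep only these points and the single word $w$. The factors containing $E_0$ cancel, leaving

$$Z(\theta)\ge\frac{c_0}{e}\Big(\frac{r_0}M\Big)^n\exp\Big(\frac1\nu\int_0^T\Phi(x(t),u(t))\,dt\Big). \tag{20}$$

If (10) fails for even one $x_0$, then (20) gives $Z(\theta)\ge c_0e^{-1}(r_0/M)^ne^{CT/\nu}$. By (17) and Markov's inequality, the set of $\theta$ satisfying this inequality has measure at most

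$$\frac{e^{m+1+\omega/\nu}\,|\mathcal D|}{c_0r_0^n}\,M^ne^{-\eta\tau M/\nu}\le Ae^{-\alpha M},\qquad\alpha=\frac{\eta\tau}{2\nu},$$

for a suitable $A$. For all other $\theta$, (10) applies on each successive period, and hence $\bar\Phi\le C$. This proves (i).

**Step 5: removing the dependence on time.** Fix $M$ and $\theta$ for which (10) holds. For $0\le j<M$ and $x\in\mathcal D$ define

$$c_j(x)=\int_0^\tau\big[\Phi(\phi_t(x,k_j(x)),k_j(x))-C\big]\,dt,$$

$$Y_M=0,\qquad Y_j(x)=c_j(x)+Y_{j+1}\big(\phi_\tau(x,k_j(x))\big).$$

By (10), $Y_0\le0=Y_M$. So the bounded function $Y=\min_{0\le j<M}Y_j$ satisfies $Y\le Y_j$ for all $0\le j\le M$. Let $j(x)$ be the smallest minimizing index, and set $\hat k(x)=k_{j(x)}(x)$. Then

$$c_{j(x)}(x)+Y\big(\phi_\tau(x,\hat k(x))\big)\le Y(x).$$

The feedback $\hat k$ has finitely many values and satisfies $|\hat k-k|_\infty\le\sigma/2$, so it is admissible by Step 1. Summing the last inequality along a trajectory gives $\bar\Phi\le C$. This proves (ii). ∎

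## Appendix B: Proof of Theorem 1, part (iii)

By (i), every feasible $C$ is at least $C^*$. This is the lower bound in (11). For the upper bound we construct a smooth solution of (7) from finitely many tubes of trajectories.

For a control on $[0,T]$ put $E(u)=1+\int_0^T(1+|u|^2)\,dt$. Below, $\Theta(x,u)$ denotes a polynomial of degree at most two in $u$. The first lemma is a quantitative form of the argument of [15].

**Lemma 3.** *There are $L,\delta_0>0$, depending only on $f,G,g,R$, and for each $\Theta$ a constant $K_\Theta>0$, with the following property. Let $u$ be admissible from $x_0$ on $[0,T]$, $T>0$, with trajectory $x(\cdot)$, and let $0<\delta\le\delta_0$. Then there is a square-integrable $U$-valued control $\tilde u$ on some $[0,\tilde T]$, $\tilde T\ge T$, such that for every $y_0\in\mathcal B(x_0,\delta e^{-LE(u)})$ the trajectory $y(\cdot)$ from $y_0$ under $\tilde u$ exists and satisfies:*

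*(a) $\nabla g(y(t))\cdot v(y(t),\tilde u(t))>0$ whenever $g(y(t))=0$, and $y(\cdot)$ stays in $\mathcal D$ if $y_0\in\mathcal D$;*

*(b) $\displaystyle\int_0^{\tilde T}\Theta(y,\tilde u)\,dt\le\int_0^T\Theta(x,u)\,dt+K_\Theta\,\delta\,E(u)$.*

*Proof.* By (A) and compactness there are $c>0$, $h\in(0,1]$ and a finite set $U_1\subset U$ such that to each $x\in\mathcal D$ we can assign $a\in U_1$ for which

$$g>0\text{ on }\mathcal B(x,h),\qquad\text{or}\qquad\nabla g(z)\cdot v(z',a)\ge c\ \text{ for all }z,z'\in\mathcal B(x,h). \tag{21}$$

Choose $B\ge2$ with $|v|\le B-1$ on $\mathcal D\times U_1$. Let $\lambda\in(0,1)$ be a small constant and put $\delta_0=\lambda$. The constants in $O(\cdot)$ below depend only on $f,G,g,U_1$.

Divide $[0,T]$ into $N\le E(u)/\lambda$ intervals $[t_j,t_{j+1}]$, on each of which $\int(1+|u|^2)\,dt\le\lambda$. Let $a_j$ be the value assigned to $x(t_j)$, and set

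$$e_j=\delta(\lambda/B)^{N-j},\qquad s_j=e_j/\lambda=e_{j+1}/B .$$

Then $\sum_{j<N}s_j\le\delta\le\lambda$. Form $\tilde u$ by inserting, before the $j$-th piece of $u$, the constant control $a_j$ on a left-closed, right-open interval of length $s_j$. When comparing $y$ with $x$, we stop the clock of $x$ during the insertions.

Suppose that $|y-x(t_j)|\le e_j=\lambda s_j$ at the start of the $j$-th insertion. After a further time $s\le s_j$,

$$y-x(t_j)=s\,v(x(t_j),a_j)+O(\lambda s_j).$$

On the following piece both trajectories have the same control. Each moves by $O(\lambda)$, and by Gronwall's inequality their difference changes by at most $O(\lambda)$ times its initial length. Throughout that piece, therefore,

$$y-x=s_j\,v(x(t_j),a_j)+O(\lambda s_j). \tag{22}$$

These estimates hold as long as the trajectories remain in $\mathcal B(x(t_j),h)$, and for small $\lambda$ they show that neither can leave it. They also give $|y-x|\le Bs_j=e_{j+1}\le\delta$, which continues the induction. The induction starts because $e_0\ge\delta e^{-LE(u)}$ for $L=\lambda^{-1}\log(B/\lambda)$.

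In the first case of (21), $g(y)>0$ during both the insertion and the following piece. In the second case, $dg(y)/dt\ge c$ during the insertion. On the following piece, (22) and the mean value theorem give

$$g(y)\ge g(x)+s_j\,(c-O(\lambda))>0$$

for small $\lambda$. This proves (a).

For (b), the insertions have total length at most $\delta$ and a bounded integrand. On the other pieces $|y-x|\le\delta$, and $|\nabla_x\Theta|$ is bounded by a constant times $1+|u|^2$. ∎

**Lemma 4.** *For each $c>C^*$ there is $B_c$ such that from every $x_0\in\mathcal D$ some admissible control satisfies*

$$\int_0^T\Phi\,dt\le cT+B_c,\qquad\int_0^T|u|^2\,dt\le B_c(1+T)\qquad\text{for all }T\ge0 .$$

*The same holds if the control penalty is dropped from both $\Phi$ and the definition of $C^*$.*

*Proof.* For each $x\in\mathcal D$ there are an admissible control and a time $T_x\ge1$ with $\int_0^{T_x}(\Phi-c)\,dt<0$. Apply Lemma 3 with $\Theta=\Phi-c$ and small $\delta$. This gives a single control, of duration at least one, which is admissible and has $\int(\Phi-c)\,dt<0$ from all points of $\mathcal D$ near $x$.

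Cover $\mathcal D$ by finitely many such neighbourhoods. Concatenate the corresponding controls, choosing each according to the current state. Completed pieces contribute negatively to $\int(\Phi-c)\,dt$, and an incomplete piece contributes a uniformly bounded amount. At most $T+1$ pieces meet $[0,T]$, which gives the second estimate. ∎

We now construct the solution of (7). It suffices to treat $V_*=0$, since multiplying a solution for $V_*=0$ by $e^{V_*/\nu}$ gives a solution for general $V_*$.

**Step 1: choice of constants.** Apply Lemma 4 with $c=C^*+\nu$. For all sufficiently large $T\ge1$, every $x_0\in\mathcal D$ has an admissible control with

$$\int_0^T\Phi\,dt\le(C^*+2\nu)T .$$

By (5), the bound $\nu\le1$ and the positive definiteness of $\Psi$, these controls satisfy

$$E(u)\le E_T:=K_2(1+\epsilon)T$$

with $K_2\ge1$ independent of $\epsilon,\nu,T$. Choose $K_3$ such that $n\Lambda+|\nabla_x\!\cdot v|\le K_3(1+|u|^2)$ on $\mathcal D\times U$, where the divergence is taken at fixed $u$. Define

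$$K=K_2(nL+K_3+4),\qquad C=C^*+K(1+\epsilon)\nu,\qquad\Theta=\Phi_\nu-\nu\nabla_x\!\cdot v-C .$$

Fix $\delta=\min(\delta_0,\nu/K_\Theta)$, which does not depend on $T$, and put $r=\delta e^{-LE_T}$. For each $x_0$, Lemma 3 gives a control $\tilde u$ such that all trajectories starting in $\mathcal B(x_0,r)$ satisfy

$$\frac1\nu\int_0^{\tilde T}\Theta(y,\tilde u)\,dt\le2T-K(1+\epsilon)T+(K_3+1)E_T\le-(nL+1)E_T. \tag{23}$$

**Step 2: transport along tubes.** Cover $\mathcal D$ by $N\le c_1r^{-n}$ balls of radius $r/2$ with centres $x_i\in\mathcal D$, where $c_1$ depends only on $\mathcal D$. Take smooth functions $\chi_i:\mathbb R^n\to[0,1]$, equal to one on $\mathcal B(x_i,r/2)$ and supported in the interior of $\mathcal B(x_i,r)$. Let $\tilde u_i$, defined on $[0,\tilde T_i]$, be the control associated with $x_i$, and let $\psi^i_t$ be its flow on $\mathcal B(x_i,r)$. Define

$$\varrho_i(t,\psi_t^i(y))=\chi_i(y)\exp\Big(\frac1\nu\int_0^t\Theta(\psi^i_s(y),\tilde u_i(s))\,ds\Big),$$

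and put $\varrho_i(t,\cdot)=0$ outside the image of the ball.

Each $\psi^i_t$ is a diffeomorphism onto its image, with spatial derivatives jointly continuous in $(t,y)$. Hence $\varrho_i\ge0$ is smooth in $x$, with jointly continuous $x$-derivatives. By construction it solves $\nu(\partial_t\varrho_i+v\cdot\nabla\varrho_i)=\Theta\varrho_i$, that is,

$$\nu\nabla\!\cdot\big(\varrho_i\,v(x,\tilde u_i)\big)+\big(C-\Phi_\nu(x,\tilde u_i)\big)\varrho_i=-\nu\,\partial_t\varrho_i . \tag{24}$$

This holds in the sense of distributions, by Liouville's formula. After integration in $t$ both sides are continuous in $x$, so the integrated identity holds pointwise.

On $\mathcal D$ we have $\sum_i\varrho_i(0,\cdot)\ge1$, while (23) gives

$$\sum_i\varrho_i(\tilde T_i,\cdot)\le c_1r^{-n}e^{-(nL+1)E_T}=c_1\delta^{-n}e^{-E_T}.$$

Fix $T$ so large that the right side is at most $1/2$.

**Step 3: superposition.** Define the smooth functions

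$$\rho(x)=\sum_i\int_0^{\tilde T_i}\varrho_i(t,x)\,dt,\qquad p(x)=\sum_i\int_0^{\tilde T_i}\varrho_i(t,x)\,\tilde u_i(t)\,dt .$$

Since $\sum_i\varrho_i(0,\cdot)\ge1$ and each $\varrho_i$ is continuous in $t$, we have $\rho>0$ on $\mathcal D$. Also $|p|\le R\rho$ there. Jensen's inequality gives

$$\frac{p^T\Psi p}{\rho}\le\sum_i\int_0^{\tilde T_i}\varrho_i\,\tilde u_i^T\Psi\tilde u_i\,dt\quad\text{on }\mathcal D.$$

Integrating (24) in time and summing over $i$, we obtain

$$W-\gamma\frac{p^T\Psi p}{\rho}\ge\nu\sum_i\big(\varrho_i(0,\cdot)-\varrho_i(\tilde T_i,\cdot)\big)\ge\frac\nu2\quad\text{on }\mathcal D.$$

If $g(x)=0$, then

$$b\cdot\nabla g=\sum_i\int_0^{\tilde T_i}\varrho_i(t,x)\,\nabla g(x)\cdot v(x,\tilde u_i(t))\,dt>0 .$$

Indeed, by Lemma 3(a) the integrand is positive whenever $\varrho_i(t,x)>0$, and $\rho(x)>0$.

Finally, multiply $p$ by a constant slightly less than one. This gives $|p|<R\rho$ and preserves the other strict inequalities, so (7) holds. By Lemma 2, $O_{\nu,d}(C)$ is feasible for large $d$ with $C=C^*+K(1+\epsilon)\nu$. This is the upper bound in (11). ∎

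## References

[1] D. Huang, B. Jin, D. Lasagna, S. Chernyshenko and O. Tutty, Expensive control of long-time averages using sum of squares and its application to a laminar wake flow, arXiv:1602.05913, 2016.

[2] S. Chernyshenko, P. Goulart, D. Huang and A. Papachristodoulou, Polynomial sum of squares in fluid dynamics: a review with a look ahead, *Phil. Trans. R. Soc. A* 372, 2014.

[3] I. Tobasco, D. Goluskin and C. R. Doering, Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems, *Phys. Lett. A* 382, 2018.

[4] M. V. Lakshmi, G. Fantuzzi, J. D. Fernández-Caballero, Y. Hwang and S. Chernyshenko, Finding extremal periodic orbits with polynomial optimization, with application to a nine-mode model of shear flow, *SIAM J. Appl. Dyn. Syst.* 19, 2020.

[5] D. Huang and S. Chernyshenko, Long-time average cost control of polynomial systems: a sum-of-squares-based small-feedback approach, arXiv:1504.00307, 2015.

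[6] D. Lasagna, D. Huang, O. Tutty and S. Chernyshenko, Sum-of-squares approach to feedback control of laminar wake flows, *J. Fluid Mech.* 809, 2016.

[7] V. Gaitsgory and S. Rossomakhine, Linear programming approach to deterministic long run average problems of optimal control, *SIAM J. Control Optim.* 44, 2006.

[8] V. S. Borkar and V. Gaitsgory, Linear programming formulation of long run average optimal control problem, arXiv:1805.02311, 2018.

[9] A. Rantzer, A dual to Lyapunov's stability theorem, *Systems Control Lett.* 42, 2001.

[10] S. Prajna, P. A. Parrilo and A. Rantzer, Nonlinear control synthesis by convex optimization, *IEEE Trans. Automat. Control* 49, 2004.

[11] M. Korda, D. Henrion and C. N. Jones, Controller design and value function approximation for nonlinear dynamical systems, *Automatica* 67, 2016.

[12] Y. P. Leong, M. B. Horowitz and J. W. Burdick, Optimal controller synthesis for nonlinear dynamical systems, arXiv:1410.0405v1, 2014.

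[13] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag and A. I. Subbotin, Asymptotic controllability implies feedback stabilization, *IEEE Trans. Automat. Control* 42, 1997.

[14] L. Schuchman, Dither signals and their effect on quantization noise, *IEEE Trans. Commun. Technol.* 12, 1964.

[15] H. M. Soner, Optimal control with state-space constraint I, *SIAM J. Control Optim.* 24, 1986.

[16] F. Colonius and C. Kawan, Invariance entropy for control systems, *SIAM J. Control Optim.* 48, 2009.

[17] C. W. Scherer and C. W. J. Hol, Matrix sum-of-squares relaxations for robust semi-definite programs, *Math. Program.* 107, 2006.

[18] K. Schmüdgen, The K-moment problem for compact semi-algebraic sets, *Math. Ann.* 289, 1991.
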